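# Limits of Linear Stabilization Policies over a Multipath Network with an Uncertain Service Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a plant whose control signals are replicated over routing paths with random delays, and are either applied at a fixed application time or dropped. Tan, Wong and Zhang derived stabilization conditions and sampling period bounds for this system, using a predictor that contains the true dropout rate. We determine how much of their results survives when only an upper bound on that rate is known and the policy is linear, with deterministic, possibly time-varying gains and unlimited memory. For exponential delays with total service rate at least $\bar r$, the largest allowable sampling period is $\Theta(\bar r^2)$ as $\bar r\to0$, for every controllable, exponentially unstable plant. The known-rate bound for scalar plants is $\Theta(\bar r)$. For general delay distributions, we give a necessary and sufficient condition for some sampling period and application time to work. For scalar plants, we find the required delivery odds within a factor of 16. We also show that the known-rate threshold is preserved exactly when the sampled pole is at least the largest modulus of a root of $z^{d+1}-z^d+1$, where $d$ is the application time in samples.

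## I. Introduction

A networked control system must tolerate late and missing control signals. A software defined network can reduce this risk by sending each signal along several routing paths. Tan, Wong and Zhang [1] combined such replication with an actuator that applies each signal a fixed time after it was sent. The resulting model has an input delay and a dropout rate $p$. For a scalar plant with pole $A>0$, and exponential delays with a small total service rate $\bar r$, their sampling period bounds are asymptotic to $\bar r/(4eA^2)$.

In practice the network may be faster than promised. Theorem 1 of [1] therefore seeks one feedback gain for all $p\in[0,\hat p]$. That gain, however, multiplies a predicted state computed from the true $p$. This leaves open what a policy can do without knowing $p$.

Exact conditions for known channel statistics are available for fading channels [2], delay with dropout [3], multipath routing [4] and random delays [5]. For uncertain statistics, there are polynomial and distributionally robust design methods [6], [7] and sample complexity bounds [8]. To our knowledge, these works do not identify the limit of linear policies under both input delay and an uncertain dropout rate.

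The closest ideas come from the deterministic gain margin problem. Tannenbaum [9] solved it by conformal mapping, and periodic controllers can enlarge the margin for some plants [10]. The problem is related to optimal first-order optimization [11], where lower bounds come from Chebyshev polynomials [12]. We borrow both the conformal map and the polynomial argument. They control only the mean of the state, whereas here the variance must also be controlled at every rate in the interval.

In this paper, we obtain four results for the fixed application time strategy of [1].

1. We bound from below the delivery odds required by any linear policy. For scalar plants, a time-invariant policy matches the bound within a factor of 16 (Theorem 1).
2. For scalar plants, we determine exactly when linear policies reach the known-rate threshold (Theorem 2).
3. For controllable vector plants, we characterize the delay distributions that permit linear stabilization at some sampling period (Theorem 3).
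4. For exponential delays, the allowable sampling period of such plants is of exact order $\bar r^2$. For scalar plants, constant-gain policies with the structure used in [1] fail at every sampling period when $\bar r\le A/2$ (Theorem 4).

*Notation:* $A'$ is the transpose of $A$. A sequence $(f_k)$ is identified with $f(\zeta)=\sum_{k\ge0}f_k\zeta^k$, and $\|f\|_2^2=\sum_k|f_k|^2$. A polynomial is *stable* if it has no zero in $|\zeta|\le1$. For a random variable, $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. We write $q=1-p$, $\hat q=1-\hat p$, and so on.

## II. Problem Formulation

The plant $\dot x=Ax+Bu$ is sampled with period $h$. We assume throughout:

*H1) $(A,B)$ is controllable, and the largest real part $\lambda$ of an eigenvalue of $A$ is positive.*

Each control signal is sent over $m$ paths. All delays are mutually independent, and those on path $i$ have distribution function $F_i$. The application time is $dh$, with an integer $d\ge1$. If no copy has arrived by then, the actuator applies zero. As in [1],

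$$x_{k+1}=A_hx_k+\gamma_{k-d}B_hu_{k-d},\tag{1}$$

where $A_h=e^{Ah}$, $B_h=\int_0^he^{At}B\,dt$ and $u_k=0$ for $k<0$. The $\gamma_k\in\{0,1\}$ are i.i.d., with

$$P(\gamma_k=0)=p=S(dh),\qquad S(\tau)=\prod_{i=1}^m(1-F_i(\tau)).$$

A *linear policy* has the form $u_k=\sum_{j\le k}K_{kj}x_j$, where the $K_{kj}$ are deterministic and do not depend on $p$. Linear dependence on past controls is thereby included.

For a scalar plant we normalize $B_h=1$. A *predictor policy* is then

$$u_k=-Kx_k-\sum_{i=1}^dK_iu_{k-i}\tag{2}$$

with arbitrary constant gains. The policy of [1], with any fixed nominal rate in its predictor, has this form.

**Definition 1.** A policy is *robust on $[0,\hat p]$* if, for every $x_0$,
$$\lim_{k\to\infty}\ \sup_{p\in[0,\hat p]}E_p\|x_k\|^2=0 .$$

With $\hat p=S(dh)$, this covers every network at least as fast as the nominal one.

*Problem I:* For given $h$ and $d$, how large can $\hat p$ be for a robust linear policy?

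*Problem II:* For a given nominal network, does some pair $(h,d)$ admit such a policy, and how large can $h$ be?

## III. Main Results

Put $a=e^{\lambda h}$, $b=1/a$ and $D=d+1$. For $0<\hat p<1$, the *delivery odds* are $\psi=\hat q/\hat p$. Define $\Lambda>0$ by $\psi=\sinh^2(\Lambda/2)$, and let

$$\psi_1=a^{2d}(a^2-1),\qquad \psi_2=\frac{(a^D-1)^2}{4a^D}=\sinh^2\frac{D\ln a}{2}.$$

When the rate is known, a scalar plant is stabilizable if and only if $q/p>\psi_1$ [1], [3]. Let $\psi_{\rm lin}$ be the infimum of the odds $\psi$ for which a robust linear policy exists.

### A. Preliminary Lemmas

This subsection concerns the scalar system $x_{k+1}=ax_k+\gamma_{k-d}u_{k-d}$, where $u_k$ is a function of $x_0$ and $\gamma_0,\dots,\gamma_{k-D}$. Put

$$n_k=(\gamma_k-q)u_k,\qquad V_k=E|u_k|^2 .$$

The $n_k$ have zero mean, are mutually orthogonal, and satisfy $E|n_k|^2=pqV_k$.

The first lemma expresses the threshold of [3] as an identity, which also measures the cost of deviating from the optimal policy.

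**Lemma 1.** Let $0<p<1$, and let $s\in(0,1)$ solve $1-s=(q/p)s^D$. For possibly complex signals, define

$$z_k=a^dx_k+q\sum_{i=1}^da^{i-1}u_{k-i},\qquad e_k=qu_k+a(1-s)z_k,$$

$$\Phi_k=E|z_k|^2+a^{2d}pq\sum_{i=1}^d(a^2s)^{i-D}V_{k-i}.$$

Then

$$z_{k+1}=as\,z_k+e_k+a^dn_{k-d},\tag{3}$$

$$\Phi_{k+1}=a^2s\,\Phi_k+\frac{E|e_k|^2}{1-s},\tag{4}$$

$$E|x_{k+d}|^2=E|z_k|^2+pq\sum_{i=1}^da^{2i-2}V_{k-i}.\tag{5}$$

Thus $\Phi_k$ and $E|x_{k+d}|^2$ are comparable, with constants depending only on $a,d,p$. Moreover, $a^2s<1$ if and only if $q/p>\psi_1$.

*Proof:* Substitution gives $z_{k+1}=az_k+qu_k+a^dn_{k-d}$, which is (3), and $x_{k+d}=z_k+\sum_{i=1}^da^{i-1}n_{k-i}$. The variables $n_{k-d},\dots,n_{k-1}$ are orthogonal to $z_k$ and $u_k$. This gives (5). Since $pqs^{-d}=q^2s/(1-s)$, it also gives

$$\Phi_{k+1}-a^2s\Phi_k=E\Big[|az_k+qu_k|^2+\frac{s|qu_k|^2}{1-s}-a^2s|z_k|^2\Big].$$

Completing the square yields (4). Finally, $(1-s)/s^D$ is decreasing and equals $\psi_1$ at $s=b^2$. ∎

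Next consider a time-invariant policy $M(\zeta)u=-N(\zeta)x$, with real polynomials and $M(0)=1$. Put

$$\chi_q=(1-a\zeta)M+q\zeta^DN.$$

Every real polynomial $\chi_0$ with $\chi_0(0)=1$ and $\chi_0(b)=0$ arises from some $M$. Predictor policies are those with $N=K$ and $\deg M\le d$. The next lemma is the usual mean square small gain argument; see [2].

**Lemma 2.** If $\chi_q$ is stable and $pq\|N/\chi_q\|_2^2<1$ for all $p\in[0,\hat p]$, then the policy is robust on $[0,\hat p]$.

*Proof:* Let $f=M/\chi_q$ and $g=N/\chi_q$. Then $x=f(x_0+\zeta^Dn)$ and $u=-g(x_0+\zeta^Dn)$, so

$$V_k=g_k^2x_0^2+pq\sum_{j\le k-D}g_{k-D-j}^2V_j,\qquad Ex_k^2=f_k^2x_0^2+pq\sum_{j\le k-D}f_{k-D-j}^2V_j.\tag{6}$$

By compactness, there is $\varrho>1$ such that no $\chi_q$ vanishes in $|\zeta|\le\varrho$ and $\sup_p pq\,\varrho^{2D}\sum_k\varrho^{2k}g_k^2<1$. Multiply (6) by $\varrho^{2k}$ and sum. This bounds $\sum_k\varrho^{2k}V_k$, and then $\sum_k\varrho^{2k}Ex_k^2$, uniformly in $p$. ∎

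For predictor policies, it suffices to check the two endpoints.

**Lemma 3.** 1) Let $\chi^{(0)}$ and $\chi^{(1)}=\chi^{(0)}+c\zeta^D$ be stable real polynomials of degree at most $D$ with constant term 1. For $\sigma\in[0,1]$, the polynomial $\chi^{(\sigma)}=\chi^{(0)}+\sigma c\zeta^D$ is stable, and

$$\|1/\chi^{(\sigma)}\|_2^{-2}\ge(1-\sigma)\|1/\chi^{(0)}\|_2^{-2}+\sigma\|1/\chi^{(1)}\|_2^{-2}+\sigma(1-\sigma)c^2 .$$

2) A predictor policy is robust on $[0,\hat p]$ if $\chi_1$ and $\chi_{\hat q}$ are stable and $\hat p\hat qK^2\|1/\chi_{\hat q}\|_2^2<1$.

3) For $\alpha,\beta\in(0,1)$,

$$w(\zeta)=\frac{\beta(1-\alpha)\zeta^D}{1-\alpha\zeta}\quad\text{satisfies}\quad\Big\|\frac{w}{1-w}\Big\|_2^2\le\frac{\beta^2(1-\alpha)}{(1-\beta)(1+\alpha)}.\tag{7}$$

*Proof:* For $\chi=1+c_1\zeta+\dots+c_D\zeta^D$, let $T_1,T_2$ be the lower triangular Toeplitz matrices with first columns $(1,c_1,\dots,c_{D-1})'$ and $(c_D,\dots,c_1)'$. Put $\Sigma=T_1T_1'-T_2T_2'$.

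The Schur–Cohn criterion and the Gohberg–Semencul formula [13] state that $\chi$ is stable if and only if $\Sigma>0$. In that case $\Sigma^{-1}$ is the Toeplitz covariance matrix of the spectral density $|\chi|^{-2}$. Hence $\|1/\chi\|_2^{-2}=\min\{v'\Sigma v:v_1=1\}$.

The matrix $\Sigma+c_D^2I$ is affine in $c_D$. Therefore
$$\Sigma^{(\sigma)}=(1-\sigma)\Sigma^{(0)}+\sigma\Sigma^{(1)}+\sigma(1-\sigma)c^2I,$$
which proves 1).

For 2), take $c=\hat pK$ and $q=\hat q+\sigma\hat p$. Then $pqK^2=(1-\sigma)\hat p\hat qK^2+\sigma(1-\sigma)c^2$, so 1) verifies the hypotheses of Lemma 2.

For 3), apply 1) to $1-\alpha\zeta$ and $1-\alpha\zeta-\beta_1(1-\alpha)\zeta^D$, and let $\beta_1\uparrow1$. This gives
$$\|1/(1-\alpha\zeta-\beta(1-\alpha)\zeta^D)\|_2^{-2}\ge(1-\beta)(1-\alpha^2),$$
which is (7). ∎

### B. Stabilization Conditions

**Theorem 1.** Fix $h$, $d$ and $\hat p\in(0,1)$.

1) If a linear policy is robust on $[0,\hat p]$, then $\psi>\max\{\psi_1,\psi_2\}$.

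2) If the plant is scalar and a predictor policy is robust on $[0,\hat p]$, then also $\psi>(a^D-1)/2$.

3) If the plant is scalar, $\psi>\psi_2$ and

$$\psi\Big(1-\sqrt{\psi_2/\psi}\Big)^4\ge\frac{128}{27(1+b)}\,\psi_1,\tag{8}$$

then a time-invariant linear policy is robust on $[0,\hat p]$. Consequently, for every scalar plant,

$$\max\{\psi_1,\psi_2\}\le\psi_{\rm lin}\le16\max\{\psi_1,\psi_2\}.$$

*Proof:* 1) Choose a complex row vector $v\ne0$ with $vA_h=ae^{i\phi}v$, and $x_0$ with $vx_0\ne0$. Lemma 1 applies to $e^{-ik\phi}vx_k$ at $p=\hat p$. Since $\Phi_0>0$ and $\Phi_k\to0$, identity (4) gives $\psi>\psi_1$.

The mean satisfies $Ex_{k+1}=A_hEx_k+qB_hEu_{k-d}$. By linearity of the policy and induction, $P_k(q)=vEx_k$ is a polynomial in $q$ of degree at most $\lfloor k/D\rfloor$. Also $|P_k(0)|=a^k|vx_0|$.

Since $\cosh\Lambda=(1+\hat q)/(1-\hat q)$, Bernstein's lemma [14] states that $|P(0)|\le e^{\Lambda\deg P}\max_{[\hat q,1]}|P|$ for every complex polynomial $P$. Thus
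$$\max_{[\hat q,1]}|P_k|\ge(ae^{-\Lambda/D})^k|vx_0|.$$
Robustness forces $e^\Lambda>a^D$, that is, $\psi>\psi_2$.

2) Clearly $K\ne0$, so $M$ and $\chi_q$ have no common zero for $q>0$. Since $Ex=x_0M/\chi_q$ has coefficients tending to zero, $\chi_{\hat q}$ and $\chi_1$ are stable.

Put $\chi^*(\zeta)=\zeta^D\chi(1/\zeta)$. For either polynomial, $\chi^*/\chi$ is a Blaschke product of degree $D$, so $|\chi^*(b)|<\chi(b)$. Now $\chi_q(b)=qKb^D$ and $\chi_1^*-\chi_{\hat q}^*=\hat pK$. Hence $K>0$ and $\hat p<(1+\hat q)b^D$, which is the claim.

3) See Appendix A. The value $\psi=16\max\{\psi_1,\psi_2\}$ satisfies (8) because $81/16>128/27$. ∎

We next determine exactly when the uncertainty costs nothing. Let

$$a_d=\max\{|z|:z^{d+1}-z^d+1=0\}.$$

**Theorem 2.** For a scalar plant, $\psi_{\rm lin}=\psi_1$ if and only if $a\ge a_d$. In that case a robust predictor policy exists for every $\psi>\psi_1$.

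*Proof:* Let $a\ge a_d$ and $\psi>\psi_1$. Take $s$, $z_k$ and $e_k$ from Lemma 1 at $p=\hat p$, and use the predictor policy defined by $e_k=0$. With $\alpha=as<b$, it has $K=\alpha^D/\hat p$ and

$$\chi_{\hat q}=1-\alpha\zeta,\qquad\chi_1=1-\alpha\zeta+(\alpha\zeta)^D .$$

The first polynomial is stable because $\alpha<1$, and the second because $\alpha a_d<1$. Since $\alpha^2<s$,
$$\hat p\hat qK^2=\psi\alpha^{2D}<\psi s^D=1-s<1-\alpha^2 .$$
Lemma 3 therefore applies. The converse, which covers all time-varying linear policies, is proved in Appendix B. ∎

**Remark 1.** We have $a_1=1$, so nothing is lost when $d=1$. For $d\ge2$, the moduli of the roots have product 1. They cannot all equal 1, because the polynomial is not self-reciprocal. Thus $a_d>1$, and every $d\ge2$ has a range of poles with a strict loss. Numerically, $a_2\approx1.151$, $a_3\approx1.184$ and $a_4\approx1.187$.

### C. Sampling Period Bound

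For a fixed application time, $\psi_1\to0$ as $h\to0$. So when the rate is known, fast sampling stabilizes a scalar plant over any network that sometimes delivers. This fails for robust linear policies.

**Theorem 3.** Let the nominal distributions $F_i$ be arbitrary.

1) There exist $h$, $d$ and a linear policy robust on $[0,S(dh)]$ if and only if, for some $\tau>0$,

$$\prod_{i=1}^m(1-F_i(\tau))<\frac1{\cosh^2(\lambda\tau/2)}.\tag{9}$$

The policy can then be chosen periodic.

2) For a scalar plant, there exist $h$, $d$ and a predictor policy robust on $[0,S(dh)]$ if and only if, for some $\tau>0$,

$$\prod_{i=1}^m(1-F_i(\tau))<\frac2{1+e^{A\tau}}.\tag{10}$$

*Proof:* For necessity, take $\tau=dh$. The case $S(\tau)=1$ is not stabilizable, the case $S(\tau)=0$ is immediate, and otherwise Theorem 1 applies. For sufficiency, see Appendix C. ∎

We now adopt the delay model of [1].

*H2) $F_i(\tau)=1-e^{-r_i\tau}$, and all that is known about the rates is $\sum_ir_i\ge\bar r>0$.*

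Let $h_{\rm lin}(\bar r)$ be the supremum of the periods $h$ for which, with some $d$, a linear policy is robust on $[0,e^{-\bar rdh}]$.

**Theorem 4.** Under H1)–H2), the following statements hold.

1) If $\bar r<\lambda$, then
$$h_{\rm lin}(\bar r)\le\frac{2\bar r^2}{\lambda(\lambda^2-\bar r^2)} .$$

2) There is $c=c(A,B)>0$ such that $h_{\rm lin}(\bar r)\ge c\bar r^2$ for all sufficiently small $\bar r$. For a scalar plant, any $c<1/(54A^3)$ works, with a time-invariant policy.

3) For a scalar plant, a robust predictor policy exists for some $(h,d)$ if and only if $\bar r>A/2$.

*Proof:* 1) Put $\tau=dh$ and $y=\lambda\tau/2$, so that $\psi=e^{\bar r\tau}-1$. From $\psi>\psi_2$,
$$\frac{\bar r}{\lambda}\,y>\ln\cosh y\ge\sqrt{1+y^2}-1 .$$
The last step follows by integrating $\tanh y\ge y/\sqrt{1+y^2}$. Squaring gives $\tau<4\bar r/(\lambda^2-\bar r^2)$. From $\psi>\psi_1$,
$$2\lambda h<e^{-2\lambda\tau}(e^{\bar r\tau}-1)\le\bar r\tau .$$
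These two bounds give the claim.

2) For a scalar plant, take $h=c\bar r^2$ and $d=\lceil4\bar r/(9A^2h)\rceil$. As $\bar r\to0$,
$$\psi\sim\frac{4\bar r^2}{9A^2},\qquad\frac{\psi_2}{\psi}\to\frac19,\qquad\psi_1\sim2Ac\bar r^2,\qquad b\to1 .$$
Hence (8) eventually holds if $c<1/(54A^3)$. The vector case is proved in Appendix D.

3) Condition (10) reads $e^{\bar r\tau}>(1+e^{A\tau})/2$. If $\bar r>A/2$, it holds for small $\tau$. Otherwise it never holds, since the right side is at least $e^{A\tau/2}$. ∎

The proof explains the extra factor $\bar r$. With a known small rate, the best application time is about $1/(2A)$. A robust linear policy must shorten it to $O(\bar r)$, and then only a fraction $O(\bar r^2)$ of the signals arrive in time on the slowest network.

**Remark 2.** The quadratic law depends on linearity. For a scalar plant, consider a cycle of $4d$ steps starting from $x\ne0$.

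- Send $d$ probes of size $\epsilon x$, wait $d$ steps, and read the number $Y$ of deliveries from the states.
- Send $d$ controls, each of which adds $-a^{4d}x/(Y+1)$ to the final state if delivered, and wait $d$ steps.

The final state is $a^{4d}x(1-Y_1/(Y+1))+O(\epsilon)x$, where $Y,Y_1$ are independent $\mathrm{Bin}(d,q)$ variables. Put $\nu=dq$ and $\tilde Y\sim\mathrm{Bin}(d+2,q)$. Since $P(Y=j)/(j+1)^2\le2P(\tilde Y=j+2)/\nu^2$,
$$E\Big(1-\frac{Y_1}{Y+1}\Big)^2\le\frac2{\nu^2}\big(E(\tilde Y-1-\nu)^2+\nu\big)\le\frac{4\nu+2}{\nu^2}.$$
Let $\bar r\le A$, $Ah\le1$ and $d=\lceil1/(Ah)\rceil$. Then $a^{8d}\le e^{16}$ and $\nu\ge\bar r/(2A^2h)$. For small $\epsilon$, this nonlinear policy is therefore robust whenever $h$ is below a small absolute multiple of $\bar r/A^2$.

## IV. Numerical Examples

First take $a=1.1$ and $d=2$. The known-rate dropout threshold is about $0.765$. The policy $e_k=0$ tuned to $p=0.75$ has $s\approx0.8177$, and its mean square contraction factor is $a^2s\approx0.989$. Over a perfect network, the same policy has poles of modulus $as\,a_2\approx1.035$, so improving the network destabilizes it. Since $a<a_2$, Theorem 2 shows that no linear redesign is robust on intervals reaching arbitrarily close to the threshold.

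Next take $A=1$ and $\bar r=10^{-3}$. The bounds of [1] allow $h\approx9.2\times10^{-5}$. Theorem 4 limits every robust linear policy to about $2.0\times10^{-6}$, and excludes predictor policies altogether.

Finally, let $\lambda=1$ and add a propagation delay of 1 to each path, so that $S(\tau)=e^{-\bar r(\tau-1)}$ for $\tau\ge1$. By Theorem 3, a robust linear policy exists for some $(h,d)$ exactly when
$$\bar r>\min_{\tau>1}\frac{2\ln\cosh(\tau/2)}{\tau-1}\approx0.848 .$$
For a scalar plant with a known rate, every $\bar r>0$ suffices.

## V. Conclusion

With a fixed application time, the results of [1] do not in general extend to linear policies that know only a lower bound on the service rate. The allowable sampling period becomes quadratic in that bound, and some delay distributions admit no sampling period at all. For scalar plants, the known-rate dropout threshold survives exactly when $a\ge a_d$.

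We have not determined the exact value of $\psi_{\rm lin}$ for $a<a_d$, or the leading constant of $h_{\rm lin}$. Strategies that mix several application times are also outside our lower bounds.

## Appendix A: Proof of Theorem 1, Part 3

*The policy.* Put $\eta=a^De^{-\Lambda}$, which is less than 1 because $\psi>\psi_2$. Set

$$\omega=\frac{1-\eta}4,\qquad\alpha=\frac{\omega}{\omega+1-b},\qquad\beta=(1+\omega)\eta .$$

Then $1-\beta=(1-\eta)(4-\eta)/4>0$. The function $w$ in (7) has nonnegative coefficients, satisfies $|w|\le\beta$ on the closed unit disc, and has $w(b)=\beta b^D/(1+\omega)=e^{-\Lambda}$. Define

$$\chi_q=(1-\alpha\zeta)^2\big[(1+w)^2-4tw\big],\qquad t=p/\hat p .$$

This is a polynomial, affine in $q$, with $\chi_q(0)=1$. Since $\hat p=4e^{-\Lambda}/(1+e^{-\Lambda})^2$, we have $\chi_0(b)=0$. So $\chi_q$ comes from the policy

$$M=\frac{\chi_0}{1-a\zeta},\qquad N=\frac{4\beta(1-\alpha)(1-\alpha\zeta)}{\hat p}.$$

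For $t\in[0,1]$, write $\cos\theta=2t-1$ and $X_\pm=1-e^{\pm i\theta}w$. Then $\chi_q=(1-\alpha\zeta)^2X_+X_-$ is stable, and

$$pq\Big\|\frac N{\chi_q}\Big\|_2^2=16t(1-t+\psi)\Big\|\frac w{X_+X_-}\Big\|_2^2\le4(\sin^2\theta+4\psi)\Big\|\frac w{X_+X_-}\Big\|_2^2.\tag{11}$$

*A bound uniform in $p$.* On the unit circle, put
$$\Gamma=\tfrac12(|X_+|^2+|X_-|^2)=\sin^2\theta+|w-\cos\theta|^2 .$$
We claim that $\Gamma\ge(1-\beta)^2+\beta\sin^2\theta$. If $|\cos\theta|\ge\beta$, this follows from $\Gamma\ge(1-\beta)^2+2\beta(1-|\cos\theta|)$. Otherwise it follows from $\Gamma\ge\sin^2\theta\ge1-\beta^2$.

Next,
$$\Big|\frac w{X_+X_-}\Big|^2=\frac{|w/X_+|^2+|w/X_-|^2}{2\Gamma},$$
and $\|w/X_\pm\|_2\le\|w/(1-w)\|_2$ by coefficientwise domination. Since $\beta\ge e^{-\Lambda}$, we have $4\psi\ge(1-\beta)^2/\beta$, and therefore
$$\frac{\sin^2\theta+4\psi}{(1-\beta)^2+\beta\sin^2\theta}\le\frac{4\psi}{(1-\beta)^2}.$$
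By (7), the left side of (11) is at most

$$\frac{16\psi\beta^2(1-\alpha)}{(1-\beta)^3(1+\alpha)}.\tag{12}$$

*Evaluation.* Use
$$\frac{1-\alpha}{1+\alpha}<\frac{1-b}{2\omega},\qquad1-b=\frac{\psi_1a^{-2D}}{1+b},\qquad\psi^2e^{-2\Lambda}=\frac{(1-e^{-\Lambda})^4}{16}.$$
They show that (12) is strictly less than
$$\frac{\psi_1}{(1+b)\psi}\cdot\frac{8(5-\eta)^2}{(4-\eta)^3}\cdot\Big(\frac{1-e^{-\Lambda}}{1-\eta}\Big)^4 .$$
The middle factor increases on $[0,1]$ to $128/27$. Also
$$\frac{1-\eta}{1-e^{-\Lambda}}=1-\sqrt{\eta\psi_2/\psi}\ge1-\sqrt{\psi_2/\psi}.$$
Hence, for all $p\in[0,\hat p]$,

$$pq\Big\|\frac N{\chi_q}\Big\|_2^2<\frac{128\,\psi_1}{27(1+b)\,\psi\,(1-\sqrt{\psi_2/\psi})^4}.\tag{13}$$

Condition (8) and Lemma 2 complete the proof. ∎

## Appendix B: Necessity in Theorem 2

Let $a<a_d$, $p_*=1/(1+\psi_1)$ and $x_0=1$. Suppose that robust linear policies exist for a sequence $\hat p\uparrow p_*$. We show that they must resemble the critical predictor on most time windows, and that this forces growth at a small dropout rate. Below, $o(1)$ refers to $\hat p\uparrow p_*$, uniformly in the policy and in time.

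*Step 1: Constants.* The polynomial $1-b\zeta+b^D\zeta^D$ has a zero in the open unit disc. Hence we can fix a small $p_0\in(0,p_*)$ such that
$$g(\zeta)=-\frac{b^D\zeta^D/p_*}{1-b\zeta+(1-p_0/p_*)b^D\zeta^D}$$
has a pole there. The coefficients $g_k$ are then unbounded.

A superscript $0$ denotes the quantities of Lemma 1 at rate $p_0$, and $X_k=E_{p_0}x_{k+d}^2$. By that lemma, there are constants $\rho_0\in(0,1)$ and $C_0$ such that $\Phi^0_{k+1}\ge\rho_0\Phi_k^0$, and such that $X_{k'}\ge C_0X_k$ implies $\Phi^0_{k'}\ge2\Phi^0_k$.

Choose integers $W_1,W_2$ with
$$a^{W_1}\ge1+\sqrt{C_0},\qquad(p_0q_0\kappa g_{W_2})^2\ge4C_0,\qquad\text{where }\kappa=\frac1{W_1a^{W_1}} .$$
Put $W=W_1+W_2$. None of these choices depends on $\hat p$ or on the policy.

*Step 2: Most windows are nearly optimal.* Apply Lemma 1 at rate $\hat p$. Then $\rho=a^2s\uparrow1$. Write (4) as $\Phi_{k+1}=(\rho+\epsilon_k)\Phi_k$, where $\epsilon_k\ge0$. Since $\Phi_k\to0$,
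$$\sum_{k<T}\ln(1+\epsilon_k)\le T\ln(1/\rho)$$
for all large $T$.

Put $\delta=\sqrt{1-\rho}$. Call $k\ge d$ *good* if $\epsilon_i\le\delta$ for all $i\in[k-d,k+W]$. The other times have upper density at most
$$(W+d+1)\frac{\ln(1/\rho)}{\ln(1+\delta)}=o(1).$$

Let $k$ be good. On $[k-d,k+W]$ we have $\Phi_i=(1+o(1))\Phi_k$ and $Ee_i^2=o(1)\Phi_k$. By (3) and orthogonality,
$$as\|z_i\|_{L^2}\le\|z_{i+1}\|_{L^2}+\|e_i\|_{L^2}.$$
Fix $j\in[k,k+W]$. Iterating this inequality and using $\hat qu_i=e_i-a(1-s)z_i$ gives $V_{j-i}\le C\,Ez_j^2+o(1)\Phi_k$ for $1\le i\le d$. The definition of $\Phi_j$ now yields $Ez_j^2\ge c\,\Phi_k$, and then

$$V_j\ge c_1\Phi_k\qquad(k\le j\le k+W).\tag{14}$$

For $\hat p$ near $p_*$, the positive constants $C,c,c_1$ depend only on $a$ and $d$.

*Step 3: Impulse responses on good windows.* By linearity, $u=\bar u+H(\gamma_ju_j)_j$, where $\bar u$ is deterministic and $H$ is a deterministic, strictly lower triangular matrix. At rate $p$, the response of $u$ to the noise $n$ is therefore $G^q=(I-qH)^{-1}H$. In particular,

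$$G^{q_0}=\big(I-(q_0-\hat q)G^{\hat q}\big)^{-1}G^{\hat q}.\tag{15}$$

At rate $\hat p$, let $Z_{ij}$ and $R_{ij}$ be the responses of $z_i$ and $e_i$ to $n_j$. Orthogonality gives $\hat p\hat qR_{ij}^2V_j\le Ee_i^2$. By (14), $R_{ij}=o(1)$ for $i,j\in[k,k+W]$. Moreover, $Z_{jj}=0$ and
$$Z_{i+1,j}=asZ_{ij}+R_{ij}+a^d\mathbf 1_{\{i=j+d\}},\qquad\hat qG^{\hat q}_{ij}=R_{ij}-a(1-s)Z_{ij}.$$
Since $s\to b^2$, on this window $G^{\hat q}$ is within $o(1)$ of the lower triangular Toeplitz matrix with symbol $-b^D\zeta^D/(p_*(1-b\zeta))$.

By strict triangularity, (15) restricts to a polynomial relation between the principal submatrices on $[k,k+W]$. Hence

$$G^{q_0}_{ij}=g_{i-j}+o(1)\qquad(k\le j\le i\le k+W).\tag{16}$$

*Step 4: Growth at rate $p_0$.* Let $k$ be good. Suppose first that $V_j^0\le\kappa^2X_k$ for all $j\in[k,k+W_1)$. The plant equation and the triangle inequality give
$$\sqrt{X_{k+W_1}}\ge(a^{W_1}-1)\sqrt{X_k}\ge\sqrt{C_0X_k}.$$
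Otherwise $V_j^0>\kappa^2X_k$ for some such $j$. Then (5), orthogonality and (16) give, for $\hat p$ near $p_*$,
$$X_{j+W_2+1}\ge p_0q_0V^0_{j+W_2}\ge\big(p_0q_0G^{q_0}_{j+W_2,j}\big)^2V_j^0\ge C_0X_k .$$
In both cases, $\Phi^0_{k'}\ge2\Phi_k^0$ for some $k'\in(k,k+W]$.

Starting at time zero, make such a jump from each good time visited, and advance by one step from any other time. Suppose this walk reaches time $T$ after $J$ steps of the second kind. Then
$$\Phi_T^0\ge2^{(T-J)/W}\rho_0^J\,\Phi_0^0 .$$
By Step 2, $\limsup_{T\to\infty}J/T=o(1)$. So $\Phi^0_T$ is unbounded when $\hat p$ is close enough to $p_*$. This contradicts stability at $p_0$, and proves $\psi_{\rm lin}>\psi_1$. ∎

## Appendix C: Sufficiency in Theorem 3

In each part, fix $\hat p$ strictly between the two sides of the assumed inequality. Take $h=\tau/d$ with $d$ large.

1) Here $\Lambda>\lambda\tau$. Choose $\epsilon>0$ with $\tau/\epsilon$ an integer and $\Lambda>\lambda(\tau+\epsilon)$. Put $U=e^{A(\tau+\epsilon)}$, and choose $l$ with $\|U^l\|<\frac12\cosh(l\Lambda)$. The Chebyshev polynomial of degree $l$ for $[\hat q,1]$, normalized at zero, satisfies
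$$\Big|\prod_{j=1}^l(1-q/s_j)\Big|\le\frac1{\cosh(l\Lambda)}\qquad(\hat q\le q\le1).$$

Take $d$ such that $J=\epsilon/h$ is an integer, and put $Q_h=\sum_{i<J}A_h^iB_hB_h'(A_h')^i$. As $h\to0$, $Q_h/h$ tends to the controllability Gramian on $[0,\epsilon]$, which is invertible.

Use $l$ rounds of $J+d$ steps each. If round $j$ starts from the state $x$, send
$$-s_j^{-1}B_h'(A_h')^{J-1-i}Q_h^{-1}Ux$$
at its steps $i=0,\dots,J-1$, and zero afterwards. The round ends at the state $[(1-q/s_j)U+\Delta_j]x$. Here $\Delta_j$ is a sum of $J$ independent zero-mean matrices, each of norm $O(h)$. Thus $E\|\Delta_j\|^2=O(h)$ uniformly in $p$.

Different rounds are independent. So the $l$ rounds multiply the $L^2$ norm of the state by at most $\frac12+O(\sqrt h)$, uniformly on $[0,\hat p]$. For small $h$, repeating them gives a robust periodic linear policy.

2) Here $1+2\psi>e^{A\tau}$. In (7), take $\alpha=1-\sqrt h$, and choose $\beta$ so that $w(b)=1/(1+2\psi)$. Then $\beta\to e^{A\tau}/(1+2\psi)<1$ as $h\to0$. The polynomials
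$$\chi_q=(1-\alpha\zeta)\big(1+(1-2p/\hat p)w\big)$$
have degree at most $D$, and $\chi_0(b)=0$. They therefore come from a predictor policy, with $K=2\beta(1-\alpha)/\hat p$. For small $h$, both $\chi_1$ and $\chi_{\hat q}$ are stable. By (7),
$$\hat p\hat qK^2\|1/\chi_{\hat q}\|_2^2=4\psi\|w/(1-w)\|_2^2\to0 .$$
Lemma 3 completes the proof. ∎

## Appendix D: The Vector Case of Theorem 4, Part 2

*Step 1: A fast integrator with bounded transients.* Fix $\mu>0$, and set
$$h=\frac{\bar r^2}{1000\mu^3},\qquad d=\Big\lceil\frac{2\bar r}{9\mu^2h}\Big\rceil .$$
We show that for small $\bar r$, the system $y_{k+1}=y_k+\gamma_{k-d}v_{k-d}$ has a linear policy with

$$E_py_k^2\le50e^{-2\mu kh}y_0^2\qquad(p\le e^{-\bar rdh}).\tag{17}$$

Carry out the design of Appendix A for the pole $a=e^{\mu h}$ and the delivery probability $\frac12(1-e^{-\bar rdh})$. For this design, as $\bar r\to0$,
$$\Lambda\to0,\qquad\psi_2/\psi\to1/9,\qquad1-\beta\sim\Lambda/2,$$
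and the right side of (13) tends to $0.216$. So eventually that side is below $1/2$, and $e^\Lambda-1\le3(1-\beta)$.

Send half of each designed control. The effective gain $\gamma_k/2$ has mean $\tilde q=q/2$, which lies in the design interval, and variance at most $\tilde q(1-\tilde q)$. Since $\tilde q\le1/2$, we may take $\theta\in[0,\pi/2]$. Equations (6) hold with this variance in place of $pq$. They give $Ex_k^2\le2x_0^2\sup_jf_j^2$, where
$$f=\frac M{\chi_{\tilde q}}=\frac{w-w(b)}{1-a\zeta}\cdot\frac{w-e^\Lambda}{X_+X_-}.$$

Put $\varphi=w/\beta$, whose coefficients are nonnegative and sum to 1. The $k$th coefficient of the first factor is $-\sum_{j>k}w_jb^{j-k}$. So this factor is dominated coefficientwise by $(1-\varphi)/(1-\zeta)$.

The second factor equals
$$-\sum_{j\ge0}\Big[\frac{\cos((j+\frac12)\theta)}{\cos(\theta/2)}+(e^\Lambda-1)\frac{\sin((j+1)\theta)}{\sin\theta}\Big]\beta^j\varphi^j,$$
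with the limiting value at $\theta=0$. The multiplier of $\varphi^j$ has modulus at most $\sqrt2+3(1-\beta)(j+1)\beta^j<5$. So this factor is dominated by $5/(1-\varphi)$.

Hence $f$ is dominated by $5/(1-\zeta)$, and $Ex_k^2\le50x_0^2$. The substitution $y_k=a^{-k}x_k$, with the corresponding scaling of the controls, gives (17).

*Step 2: Reduction to integrators.* Let $n_x$ be the state dimension. By controllability, the columns of $e^{-At}B$ span the state space as $t$ ranges over any open interval. So there are times $0<t_1<\dots<t_{n_x}<1$ and input vectors $\nu_i$ such that the vectors $e^{-At_i}B\nu_i$ form a basis. Write
$$x_0=\sum_i\xi_ie^{-At_i}B\nu_i .$$
Fix $\epsilon>0$ smaller than half of each gap in $t_1,\dots,t_{n_x},1$. Put $k_i=\lfloor t_i/h\rfloor$, $J=\lfloor\epsilon/h\rfloor$ and $T=\lfloor1/h\rfloor$. For small $\bar r$ we have $d<J$.

At time $k_i$, start the policy of Step 1 with $y^i_0=\xi_i$. Send $u_{k_i+j}=\nu_iv_j/h$ for $0\le j<J-d$, and send zero outside these windows. The values $y^i_0,\dots,y^i_J$ are unaffected by this truncation. They can be recovered linearly from the states, because
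$$x_{k_i+j+1}-A_hx_{k_i+j}=h^{-1}B_h\nu_i\,(y^i_{j+1}-y^i_j)$$
and $B_h\nu_i\ne0$ for small $h$. The policy is therefore linear, and
$$A_h^{-T}x_T=x_0+\sum_i\sum_{j<J}c_{ij}(y^i_{j+1}-y^i_j),\qquad c_{ij}=h^{-1}A_h^{-k_i-j-1}B_h\nu_i .$$

The $c_{ij}$ are bounded, with $c_{i0}=e^{-At_i}B\nu_i+O(h)$ and $c_{i,j+1}-c_{ij}=O(h)$. Summation by parts and (17) give
$$\|x_T\|_{L^2}\le C\big(h+e^{-\mu(\epsilon-h)}+\mu^{-1}\big)\|x_0\|,$$
where $C$ does not depend on $\mu$, $\bar r$ or $p$.

Fix $\mu$ large. For all small $\bar r$, the factor on the right is then below $1/2$. No nonzero control is pending at time $T$, so repeating the cycle gives a robust periodic linear policy with $h=\bar r^2/(1000\mu^3)$. ∎
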